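\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,caption,natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Riid}{R^{\mathrm{iid}}}
\newcommand{\Radv}{R^{\mathrm{adv}}}
\newcommand{\Rgen}{R^{\mathrm{gen}}}
\DeclareMathOperator{\util}{Util}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The Minimax Regret of Every Disclosure Rule\\ in Repeated First-Price Auctions with Unknown Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

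\begin{document}
\maketitle

\begin{abstract}
We study a bidder in repeated first-price auctions who learns what an item is worth only by winning it. Tight regret bounds are known when the highest competing bid is reported always, only to losers, or never. We allow an arbitrary \emph{disclosure rule}: any randomized signal that depends on the bid and on the highest competing bid. We define the \emph{opacity} of a rule and prove that it determines, up to a factor $O(\log T)$, the minimax regret in smooth stochastic and smooth adversarial environments, against benchmark bids bounded away from $0$ and $1$. Only the signal sent to winners matters, and every exponent between $1/2$ and $2/3$ occurs. We then find the optimal rules under a privacy constraint and under an information budget. One locally private bit per auction is enough for regret $\widetilde O(\sqrt T)$, while a report with Gaussian or Laplace noise leaves the regret at $T^{2/3}$. For stochastic environments without smoothness, we show that rules depending on the bid only through the outcome have regret either linear or $\widetilde O(T^{2/3})$.
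\end{abstract}

\tableofcontents

\section{Introduction}

An advertiser who buys an impression in a first-price auction pays its own bid and finds out what the impression was worth only after showing the ad. It has to learn how to bid, and what it can learn depends on what the exchange reports when each auction closes. Google Ad Manager, for example, chose to report the minimum bid needed to win \citep{Bigler}. That number is typically another buyer's bid, which its owner may want to keep secret. An exchange has many options between reporting it and withholding it. It can round the number, add noise, report it in a sample of the auctions, or let the report depend on the bid received. The following protocol covers all of these.

\begin{algorithm}[h!]
\caption*{\textbf{Bidding Protocol with Disclosure Rule $Q$}}
\begin{algorithmic}
\For{$t=1,2,\dots,T$}
\State The environment secretly picks a valuation $V_t$ and a highest competing bid $M_t$
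\State The learner bids $B_t$ and earns $\util_t(B_t)=(V_t-B_t)\,\I\{M_t\le B_t\}$
\State The learner sees the outcome, a signal $S_t\sim Q(\cdot\mid B_t,M_t)$ and, if it won, $V_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\citet{CCCFL} settled the regret of three rules. In smooth environments it is of order $\sqrt T$ if $M_t$ is always reported, and of order $T^{2/3}$ if $M_t$ is reported only to losers or never. They described the platform's position as a dilemma between helping bidders learn and protecting bid data. They also observed that their rates are those of finite partial monitoring and of feedback graphs, and asked for a comparable general theory of economic games with partial feedback.

We give such a theory for first-price auctions. Because it covers all rules at once, it also lets us optimize over rules and say how much a platform must reveal for its bidders to learn at a given speed.

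\subsection{Overview of Our Results}

Suppose that the learner has narrowed its choice to a set $A$ of bids. It wants to estimate whether each bid in $A$ would have won, using only auctions that it wins itself, with bias at most $\e$, and while bidding within average distance $\e$ of $A$. The \emph{opacity} $\alpha_Q(\e)$ is the second moment that such estimates need for the worst set $A$ (Definition~\ref{d:opacity}). It involves no valuations and no learning. Our main result (Theorem~\ref{t:main}) is that, for every rule $Q$, the minimax regret in smooth environments equals
\begin{equation}\label{e:Phi}
\Phi_Q(T)=\inf_{\e>0}\Bigl\{\e T+\sqrt{\alpha_Q(\e)\,T}\Bigr\}
\end{equation}
up to a factor $O(\log T)$. The general lower bound compares the learner with bids in $[a,1-a]$, for any fixed $a>0$, and needs a smoothness parameter $\sigma\le a^2/3$. The upper bound holds for all of $[0,1]$, and so do the last four rows of Table~\ref{tab}.

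\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
What the winner is told & Minimax regret & \\
\midrule
The signal of an arbitrary rule $Q$ & $\Phi_Q(T)$ & Thm.~\ref{t:main}\\
$M_t$ rounded down to a multiple of $w\le1$ & $\sqrt T+w^{1/3}T^{2/3}$ & Thm.~\ref{t:round}\\
$M_t$ plus Gaussian or Laplace noise of fixed scale & $T^{2/3}$ & Thm.~\ref{t:noise}\\
The best $\rho$-locally private signal, $\rho\le1$ & $\min\{T^{2/3},\sqrt T/\rho\}$ & Thm.~\ref{t:private}\\
The best signal leaking $\iota\le1$ nats per auction & $\min\{T^{2/3},\sqrt T/\iota^{1/4}\}$ & Thm.~\ref{t:leak}\\
\bottomrule
\end{tabular}
\caption{Minimax regret up to logarithmic factors. Each row holds in both smooth environments, stochastic and adversarial, whatever the losers are told about $M_t$.}
\label{tab}
\end{table}

\paragraph{Smooth settings}
\begin{itemize}
\item For every rule, stochastic and adversarial environments are equally hard, and information sent to losers is worth at most a logarithmic factor (Theorem~\ref{t:main}).
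\item The rates $\sqrt T$ and $T^{2/3}$ are the two ends of a continuum. We identify all the regret curves that a rule can produce, up to logarithmic factors (Theorem~\ref{t:curves}).
\item Fast learning is compatible with private bids. One suitably randomized bit does as well as full transparency, up to logarithmic factors. The Laplace mechanism with the same privacy guarantee does no better than silence (Theorems~\ref{t:noise} and~\ref{t:private}).
\end{itemize}

\paragraph{Non-smooth settings}
\begin{itemize}
\item Suppose that the signal depends on the bid only through the outcome, as in the three rules above. Then the stochastic regret against bids in $[a,1-a]$ is either linear or $\widetilde O(T^{2/3})$ (Theorem~\ref{t:gap}).
\end{itemize}

\subsection{Technical Challenges}

\paragraph{The lower bound.} An arbitrary rule offers no structure around which to build a hard instance, so we argue in the opposite direction and extract estimators from a good algorithm. Valuations can be correlated with competing bids. This lets us make \emph{any} set $A$ exactly the set of optimal bids, with other bids paying in proportion to their distance from $A$, while the law of $M_t$ stays fixed. The algorithm's bids in this environment must detect every change in the valuations that favors a point of $A$. Convex duality turns this testing property into estimators.

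\paragraph{The upper bound.} Opacity provides an exploration scheme for each \emph{set} of bids. Against an adversary we need one for each \emph{distribution} of bids, and it must follow that distribution closely, since uniform exploration is too expensive. We write the distribution exactly as a mixture of the schemes of a decreasing chain of sets. A bid is estimated whenever the sampled set contains it, and we show that the average inverse probability of this event is logarithmic after truncation. This lemma takes the place of the independence-number bounds used for feedback graphs.

\paragraph{Removing smoothness.} Without smoothness, good bids can occupy an arbitrarily short interval. We show that any algorithm with small per-round regret at a single horizon can be replayed on recorded signals to produce a polynomially long list containing a good bid.

\subsection{Related Work}

\paragraph{Auctions with unknown valuations.} The closest work is \citet{CCCFL}. Their $T^{2/3}$ lower bound perturbs the valuations while fixing the law of $M_t$, and ours builds on that idea. Flat utilities with a hidden bump go back to \citet{KL}. \citet{WPR} and \citet{FPS} study unknown valuations when the competing bids or the allocation curve are observed. \citet{WHZ} treat contextual values with full or binary feedback on $M_t$.

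\paragraph{Transparency in first-price auctions.} \citet{BH} compare disclosure policies in equilibrium. When valuations are \emph{known}, reports to losers can help a great deal \citep{HZW}. In that setting, \citet{FTP} study reports to losers that are masked by shill bids. Their rate has the same form as that of Theorem~\ref{t:leak}, and their lower bound rests on a similar balance between local and global information.

\paragraph{General theories of partial feedback.} Finite partial monitoring games and feedback graphs have been classified \citep{BFPRS,ACDK}, while games with infinitely many outcomes admit further rates \citep{Lattimore}. The graph complexity of \citet{KC} is a worst case over sets of promising actions, explored from inside or outside the set, and is the closest precedent for opacity. \citet{LG} and \citet{FRSS} bound adversarial regret in much more general models through a minimax problem over all environments. The lower bound of the latter involves a localized version of that problem and a condition on the tails of the algorithm. Our two bounds match in expectation for every rule and horizon. The duality between two-point tests and linear estimators is classical \citep{DL,PW}. Our greedy decomposition resembles the eating procedure of \citet{BM}, and our optimistic bonus follows \citet{ACFS}.

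\paragraph{Estimation from private or limited signals.} Our one-bit rule combines randomized response on random signs \citep{BS} with dyadic range queries \citep{CKS}. The information bounds of Section~\ref{s:design} are in the style of \citet{DJW} and \citet{ACT}. The proof of Theorem~\ref{t:gap} uses a task akin to the interior point problem of \citet{BNSV}, and a bisection related to distribution estimation from threshold queries \citep{OGKG}.

\section{The Learning Model}\label{s:model}

Valuations, bids and competing bids lie in $[0,1]$. Fix $a\in[0,1/4]$ and let $J=[a,1-a]$. The learner may post any bid in $[0,1]$, and its regret in a given environment is
\[
\sup_{x\in J}\ \E\Bigl[\sum_{t=1}^T\util_t(x)-\util_t(B_t)\Bigr].
\]
The benchmark of \citet{CCCFL} is the case $a=0$.

\paragraph{The feedback.} A \emph{disclosure rule} is a Markov kernel $Q(\cdot\mid b,m)$ from $[0,1]^2$ to a standard Borel space. The learner knows $Q$. Given $(B_t,M_t)$, the signal $S_t$ is drawn from $Q(\cdot\mid B_t,M_t)$ independently of everything else. The learner observes $(V_t,S_t)$ if $M_t\le B_t$ and $(\star,S_t)$ otherwise.

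\paragraph{The environments.} For $\sigma\in(0,1]$, a law on $[0,1]^2$ is \emph{$\sigma$-smooth} if it has a density bounded by $1/\sigma$. We consider the minimax regret over three classes.
\begin{itemize}
\item $\Rgen_T(Q)$: the pairs $(V_t,M_t)$ are i.i.d.\ with an arbitrary law.
\item $\Riid_T(Q)$: the pairs are i.i.d.\ with a $\sigma$-smooth law.
\item $\Radv_T(Q)$: given the past, $(V_t,M_t)$ has a $\sigma$-smooth law and is independent of $B_t$.
\end{itemize}
The last class is the adaptive smooth adversary of \citet{HRS}. \citet{CCCFL} instead use an oblivious process with smooth marginals. Our lower bounds apply to both notions, but our upper bound is proved only for the conditional one.

For any law of $(V,M)$, the expected utility $u(b)=\E[(V-b)\I\{M\le b\}]$ satisfies
\begin{equation}\label{e:lip}
|u(b')-u(b)|\le \Pb[b<M\le b']+(b'-b)\qquad\text{for } b\le b'.
\end{equation}
In particular, $u$ is $(2/\sigma)$-Lipschitz if the law is $\sigma$-smooth.

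\paragraph{The opacity.} Let $p$ be a distribution over bids. Draw $B\sim p$, an independent uniform $U\in[0,1]$, and $S\sim Q(\cdot\mid B,U)$. For a measurable function $g(b,s)$, let
\[
\|g\|_p^2=\E\bigl[\I\{U\le B\}\,g(B,S)^2\bigr],\qquad K_pg(m)=\E\bigl[\I\{U\le B\}\,g(B,S)\bigm| U=m\bigr].
\]
We write $d_A(b)$ for the distance from $b$ to a set $A$, and $\|\cdot\|_1$ for the norm of $L^1[0,1]$.

\begin{definition}\label{d:opacity}
An \emph{$(\e,\alpha)$-probe} for a finite nonempty set $A$ consists of a distribution $p$ on $[0,1]$ and functions $(g_x)_{x\in A}$ such that, for all $x\in A$,
\[
\int d_A\,dp\le\e,\qquad \bigl\|K_pg_x-\I_{[0,x]}\bigr\|_1\le\e,\qquad \|g_x\|_p^2\le\alpha .
\]
The \emph{opacity} $\alpha_Q(\e)$ is the infimum of the numbers $\alpha\ge1$ for which every finite nonempty $A\subset J$ has an $(\e,\alpha)$-probe. The function $\Phi_Q$ is given by~\eqref{e:Phi}.
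\end{definition}

The opacity depends on $Q(\cdot\mid b,m)$ only for $m\le b$. If the winner is told $M_t$, then bidding $\max A$ and taking $g_x(b,s)=\I\{s\le x\}$ gives $\alpha_Q\equiv1$.

An \emph{$\e$-net} of $A$ will mean a maximal subset $N$ whose points are more than $\e$ apart. It has at most $1+1/\e$ points, and every $x\in A$ is within $\e$ of some $x'\in N$. Taking $p$ uniform on $N$ and $g_x(b,s)=|N|\,\I\{b=x'\}$ shows that, for every rule,
\begin{equation}\label{e:range}
\alpha_Q(\e)\le1+1/\e\qquad\text{and hence}\qquad\sqrt T\le\Phi_Q(T)\le3T^{2/3}.
\end{equation}

Opacity has a dual description. For a bounded measurable $h$ on $[0,1]$, write $H(b)=\int_0^bh$ and
\[
I_h(b)=b\,\E\Bigl[\bigl(\E[h(U_b)\mid S]\bigr)^2\Bigr],\qquad\text{where $U_b$ is uniform on $[0,b]$ and }S\sim Q(\cdot\mid b,U_b).
\]
Equivalently, $I_h(b)=\int(d\mu_b^h/d\mu_b^1)^2\,d\mu_b^1$, where $\mu_b^h=\int_0^bh(m)\,Q(\cdot\mid b,m)\,dm$. By Jensen's inequality, $H(b)^2\le I_h(b)\le\|h\|_\infty^2$.

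\begin{lemma}[Duality]\label{l:dual}
For every distribution $p$, bid $x$ and $r\ge0$,
\[
\inf_{\|g\|_p\le r}\bigl\|\I_{[0,x]}-K_pg\bigr\|_1=\sup_{\|h\|_\infty\le1}\Bigl\{H(x)-r\Bigl(\int I_h\,dp\Bigr)^{1/2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Let $h^\sharp(B,S)$ be the conditional mean of $h(U)$ given $(B,S)$ and the event $U\le B$. Then $\int_0^1h\,K_pg=\E[\I\{U\le B\}h^\sharp(B,S)g(B,S)]$ and $\|h^\sharp\|_p^2=\int I_h\,dp$. So the supremum of $\int_0^1 h\,K_pg$ over $\|g\|_p\le r$ is $r(\int I_h\,dp)^{1/2}$. Now apply the dual formula for the distance to a convex subset of $L^1[0,1]$ (Appendix~\ref{a:facts}).
\end{proof}

\section{The Stochastic i.i.d.\ Setting}

In Section~\ref{s:lower} we prove that $\Phi_Q$ bounds the regret from below, already in smooth i.i.d.\ environments. In Section~\ref{s:gap} we drop smoothness and prove the gap between $T^{2/3}$ and $T$. Throughout this section $a>0$.

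\subsection{I.I.D.\ -- A Lower Bound for Every Rule}\label{s:lower}

We first build environments in which any Lipschitz function can be added to a flat utility. The feedback depends on that function only through what winners see. Let $\lambda=a^2/32$.

\begin{lemma}\label{l:env}
There are a function $u_0$, which attains its maximum over $[0,1]$ at every point of $J$, and $(a^2/3)$-smooth laws $P_h$, indexed by $\|h\|_\infty\le2$, with the following properties.
\begin{enumerate}
\item The expected utility under $P_h$ is $u_0+\lambda H$.
\item The KL divergence between the feedback of a bid $b$ under $P_h$ and under $P_{h'}$ is at most $I_{h'-h}(b)/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar v=1-a/2$. Under every $P_h$, the distribution function of $M$ is the continuous function $F$ that is linear on $[0,a]$ with $F(0)=0$ and satisfies
\[
F(b)=\frac{a(1-a)}{2(\bar v-b)}\quad\text{on }J,\qquad F(b)=b\quad\text{on }[1-a,1].
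\]
Its density $f$ equals $(1-a)/(2-3a)$ on $[0,a)$ and $1$ on $(1-a,1]$. On $J$ it increases from $a(1-a)/(2(1-3a/2)^2)$ to $2(1-a)/a$. Hence $a/2\le f\le2/a$. The function $u_0(b)=(\bar v-b)F(b)$ increases on $[0,a]$, is constant on $J$, and decreases on $[1-a,1]$.

Let $\theta=ah/(8f)$, so that $|\theta|\le1/2$. Given $M=m$, draw a sign $Y$ with mean $\theta(m)$. Then draw $V$ uniformly from $[\bar v,1]$ if $Y=1$, and from $[1-a,\bar v)$ if $Y=-1$. The joint density is at most $\frac2a\cdot\frac34\cdot\frac2a=3/a^2$. Since $\E[V\mid M]=\bar v+a\theta(M)/4$, the first property holds.

The law of the feedback on the event of losing does not depend on $h$. On the event of winning, $V$ is a function of $Y$ and independent noise, and $V$ determines $Y$. For $y=\pm1$, the law of $S$ on the event $\{M\le b,\ Y=y\}$ is the measure $\mu_b^{f(1+y\theta)/2}$. This measure is at least $\frac a8\mu_b^1$, and it changes by $\frac{ya}{16}\mu_b^{h'-h}$ when $h$ is replaced by $h'$. So the $\chi^2$ divergence, which bounds the KL divergence, is at most
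\[
2\cdot\frac{a^2}{256}\cdot\frac8a\,I_{h'-h}(b)=\frac a{16}I_{h'-h}(b)\le\frac{I_{h'-h}(b)}{64}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:lower}
Let $a>0$ and $\sigma\le a^2/3$. Every disclosure rule $Q$ and every horizon $T$ satisfy
\[
\Riid_T(Q)\ge\frac{a^2}{5000}\,\Phi_Q(T).
\]
\end{theorem}
\begin{proof}
Fix an algorithm and let $R$ be its worst-case regret. For a closed nonempty $A\subset J$, let $h_A$ be the almost-everywhere derivative of $-d_A$. For $\|h\|_\infty\le1$, let $\Pb_{A,h}$ be the law of the interaction with the i.i.d.\ environment $P_{h_A+h}$. Its expected utility $u$ satisfies
\begin{equation}\label{e:gap}
u(x)-u(b)\ge\lambda\bigl(H(x)-H(b)+d_A(b)\bigr)\qquad\text{for all }x\in A,\ b\in[0,1].
\end{equation}
The right side is nonnegative when $x$ is a point of $A$ nearest to $b$, so $u$ is maximized in $A$. Therefore the gaps $\Delta(b)=\max u-u(b)$ are nonnegative and $\E_{A,h}\sum_t\Delta(B_t)\le R$.

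We will use the following consequence of Lemma~\ref{l:env}, the chain rule and Pinsker's inequality. Let $p$ be the average over $t$ of the law of $B_t$ under $\Pb_{A,h}$. If $T\int I_{h'-h}\,dp\le4$, then the laws of the bid sequence under $\Pb_{A,h}$ and $\Pb_{A,h'}$ are within total variation distance $1/4$.

\emph{Step 1: the algorithm provides a probe.} Let $\e=(2R/\lambda+4\sqrt T)/T$ and fix a finite nonempty $A\subset J$. Let $p$ be the average law of the bids under $\Pb_{A,0}$. By~\eqref{e:gap}, $\lambda T\int d_A\,dp\le R$, so $\int d_A\,dp\le\e$.

Take any $h$ with $\|h\|_\infty\le1$ and $T\int I_h\,dp\le1$. Since $H^2\le I_h$, we have $\E_{A,0}\sum_t|H(B_t)|\le\sqrt T$. By Markov's inequality, the event $\cE=\{\sum_t|H(B_t)|\le4\sqrt T\}$ has probability at least $3/4$ under $\Pb_{A,0}$, and thus at least $1/2$ under $\Pb_{A,h}$. On $\cE$, by~\eqref{e:gap}, the gaps under $\Pb_{A,h}$ sum to at least $\lambda(TH(x)-4\sqrt T)$, for each $x\in A$. The gaps are nonnegative outside $\cE$ as well, so $R\ge\frac\lambda2(TH(x)-4\sqrt T)$. This says that $H(x)\le\e$.

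For a general $h$ with $\|h\|_\infty\le1$, apply this conclusion to $h/\max\{1,(T\int I_h\,dp)^{1/2}\}$. We get
\[
H(x)\le\e+\e\sqrt T\Bigl(\int I_h\,dp\Bigr)^{1/2}\qquad\text{for all }x\in A.
\]
By Lemma~\ref{l:dual}, there is $g_x$ with $\|g_x\|_p\le\e\sqrt T$ and $\|K_pg_x-\I_{[0,x]}\|_1\le2\e$. As $A$ was arbitrary and $\e^2T\ge1$, it follows that $\alpha_Q(2\e)\le\e^2T$. Hence
\begin{equation}\label{e:step1}
\Phi_Q(T)\le3\e T=6R/\lambda+12\sqrt T.
\end{equation}

\emph{Step 2: the regret is at least of order $\sqrt T$.} Take $A=J$ and the constant functions $h=\pm T^{-1/2}$. Write $\Pb^\pm$ and $\Delta^\pm$ for the corresponding laws and gaps. The difference of the two functions has $I\le4/T$, so the two laws of the bids are within total variation distance $1/4$. Using~\eqref{e:gap} with $x=1-a$ and with $x=a$ gives $\Delta^+(b)+\Delta^-(b)\ge\lambda/(2\sqrt T)$ for all $b$. With $\cE=\{\sum_t\Delta^+(B_t)\ge\lambda\sqrt T/4\}$,
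\[
2R\ge\frac{\lambda\sqrt T}4\bigl(\Pb^+[\cE]+\Pb^-[\cE^c]\bigr)\ge\frac{3\lambda\sqrt T}{16}.
\]
So $12\sqrt T\le128R/\lambda$, and~\eqref{e:step1} gives $\Phi_Q(T)\le134R/\lambda=4288R/a^2$.
\end{proof}

The margin $a$ cannot simply be dropped. Under a $\sigma$-smooth law, for $1-\sigma/2\le b<b'$,
\[
u(b')-u(b)\le(b'-b)\bigl((1-b)/\sigma-\Pb[M\le b]\bigr)\le0.
\]
The learner therefore never needs to compare bids in this range, although the opacity with $a=0$ charges for doing so.

\subsection{I.I.D.\ -- A Gap Between \texorpdfstring{$T^{2/3}$ and $T$}{T\^{}(2/3) and T} Without Smoothness}\label{s:gap}

Call a rule \emph{outcome-based} if $Q(\cdot\mid b,m)$ equals $Q^{\mathrm w}(\cdot\mid m)$ for $m\le b$ and $Q^{\mathrm l}(\cdot\mid m)$ for $m>b$. We need the fact that a long list of bids can be searched cheaply without any signal. Its proof is in Appendix~\ref{a:list}.

\begin{lemma}\label{l:list}
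Let $\cY\subset[0,1]$ be finite and nonempty, and let $T\ge2$. There is an algorithm that ignores the signals and, in every i.i.d.\ environment, has regret $O(T^{2/3}\ln T\,\ln(2|\cY|))$ against the best bid in $\cY$.
\end{lemma}

\begin{theorem}\label{t:gap}
Let $a>0$ and let $Q$ be outcome-based. Either $\Rgen_T(Q)\ge aT/4$ for all $T$, or $\Rgen_T(Q)=O(T^{2/3}\ln^2T)$, with a constant depending on $Q$ and $a$.
\end{theorem}
\begin{proof}
Suppose that some algorithm $\cA$ has regret at most $an/4$ at some horizon $n$, in every i.i.d.\ environment. Take $T$ large, and set $\e=T^{-1/3}\le a/2$, $k=\lceil(3/a)\ln T\rceil$ and $N=\lceil kn/\e\rceil$. Let $\bar F(b)=(\Pb[M\le b]+b)/2$.

\emph{The algorithm.} The learner builds a winners' pool and a losers' pool, each with $N$ independent entries. An entry is a draw from $Q^{\mathrm w}(\cdot\mid M')$ or $Q^{\mathrm l}(\cdot\mid M')$, respectively, for a hidden $M'\sim\bar F$. To get an entry, the learner tosses a fair coin. It then either simulates a uniform $M'$, or takes part in a real auction with bid $1$ or $0$, respectively. (The rule never uses $Q^{\mathrm l}(\cdot\mid0)$, so we may define it as a fixed symbol.)

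The pools give $3N$ possible observations: $(0,s)$ and $(1,s)$ for $s$ in the winners' pool, and $(\star,s)$ for $s$ in the losers' pool. The learner draws $k$ independent seeds and runs $\cA$ offline with each seed on every sequence of fewer than $n$ such observations. Let $\cY$ be the set of all bids produced. Then $|\cY|\le kn(3N)^n$, so $\ln|\cY|=O(\ln T)$. In the remaining rounds the learner applies Lemma~\ref{l:list} to $\cY$.

\emph{The analysis.} Fix $x\in J$. Call a bid $y$ \emph{low} if $\bar F(y)\le\bar F(x)-\e$, \emph{high} if $\bar F(y)\ge\bar F(x)+\e$, and \emph{close} otherwise. By~\eqref{e:lip}, a close bid has expected utility within $2\e$ of that of $x$. It suffices to show that $\cY$ contains a close bid with probability $1-O(1/T)$.

Write $M'=\bar F^{-1}(W)$ with $W$ uniform on $[0,1]$, so that $M'\le y$ exactly when $W\le\bar F(y)$. The \emph{window} $(\bar F(x)-\e,\bar F(x)+\e]$ lies in $[0,1]$. Consider the auxiliary environment in which $W$ is uniform on the window, the competing bid is $M'$, and the valuation is $\I\{M'\le x\}$. There, $x$ earns $(1-x)/2$ on average. A low bid always loses and earns $0$. A high bid always wins and earns at most $1/2-x$. Both fall short of $x$ by at least $a/2$, and no bid earns more than $1/2$. If $\pi$ is the probability that $\cA$ posts a close bid within $n$ rounds, then
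\[
an/4\ge(1-\pi)an/2-\pi n/2,\qquad\text{so}\qquad\pi\ge a/3.
\]

By Chernoff's bound, with probability at least $1-2e^{-kn/4}$ each pool has $kn$ entries whose $W$ lies in the window. Assign $n$ such entries from each pool to each seed. For a given seed, answer each high bid of $\cA$ with the next winners' entry and its valuation $\I\{M'\le x\}$, and each low bid with the next losers' entry. Up to and including the first close bid, this run has the law of a run in the auxiliary environment. The $k$ runs are independent, and all of them are among those that the learner enumerated. So they all fail to put a close bid in $\cY$ with probability at most $(1-a/3)^k\le1/T$.

The total regret against $x$ is $O(N+\e T+T^{2/3}\ln^2T)$, as claimed.
\end{proof}

\section{The Adversarial Setting}

Without smoothness, an adversary forces linear regret even when $(V_t,M_t)$ is always revealed \citep[Theorem~8]{CCCFL}, and hence under every rule. We therefore consider smooth adversaries. Section~\ref{s:nested} gives the decomposition on which our algorithm rests, and Section~\ref{s:upper} analyzes the algorithm and completes the characterization.

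\subsection{Smooth -- From Sets to Distributions}\label{s:nested}

\begin{lemma}[Nested Decomposition]\label{l:nested}
Let $\cX$ be finite. For each nonempty $A\subset\cX$, let $\bar p_A$ be a distribution with $\bar p_A(A)=1$. Every distribution $q$ on $\cX$ with full support can be written as $q=\sum_iw_i\bar p_{A_i}$, where $\cX=A_1\supsetneq A_2\supsetneq\cdots$ and the weights $w_i>0$ sum to $1$. Moreover, the function $\tau(x)=\sum_{i:x\in A_i}w_i$ satisfies
\[
\sum_{x\in\cX}q(x)\min\Bigl\{1,\frac\gamma{\tau(x)}\Bigr\}\le\gamma\ln\frac e\gamma\qquad\text{for all }\gamma\in(0,1].
\]
\end{lemma}
\begin{proof}
Start with $r_1=q$. While $r_i\ne0$, let $A_i$ be its support, let $w_i$ be the largest number with $w_i\bar p_{A_i}\le r_i$, and set $r_{i+1}=r_i-w_i\bar p_{A_i}$. The support shrinks at each step, so this yields the decomposition.

For $z\in[0,1)$, let $k\ge0$ be the largest index with $w_1+\dots+w_k\le z$. A point with $\tau(x)\le z$ is not in $A_{k+1}$, so it receives all its mass from the first $k$ terms. Thus $q\{\tau\le z\}\le z$, that is, $\tau$ stochastically dominates a uniform variable under $q$. The sum is therefore at most $\int_0^1\min\{1,\gamma/z\}\,dz=\gamma\ln(e/\gamma)$.
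\end{proof}

\subsection{Smooth -- An Upper Bound for Every Rule}\label{s:upper}

Fix $\e>0$ and $\alpha>\alpha_Q(\e)$. Divide $J$ into $T$ equal intervals and let $\cX$ be the set of their midpoints. For each nonempty $A\subset\cX$, fix an $(\e,\alpha)$-probe $(p_A,(g_{A,x})_{x\in A})$. Let $\bar p_A$ be the law of the point of $A$ nearest to a draw from $p_A$, with ties broken downward. The algorithm \textsc{Nested Probes} runs exponential weights on $\cX$ and realizes the weights as a mixture of probes.

\begin{algorithm}[ht]
\caption*{\textsc{Nested Probes}}
\begin{algorithmic}[1]
\State \textbf{input:} the probes, $\eta=\sqrt{\sigma/(\alpha T)}$ and $\gamma=\eta\alpha/\sigma$
\For{each round $t=1,2,\dots,T$}
\State Let $q_t(x)$ be proportional to $\exp\bigl(\eta\sum_{s<t}y_s(x)\bigr)$ for $x\in\cX$
\State Apply Lemma~\ref{l:nested} to $q_t$, obtaining $(A_i,w_i)_i$ and $\tau$
\State Draw $A=A_i$ with probability $w_i$, and post $B_t\sim p_A$
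\State For $x\in\cX$, let $\hat u_t(x)=(V_t-x)\,g_{A,x}(B_t,S_t)/\tau(x)$ if $x\in A$ and $M_t\le B_t$, and $0$ otherwise
\State For $x\in\cX$, let $y_t(x)=\min\{\hat u_t(x),1/\eta\}+\gamma/(4\tau(x))$ if $\tau(x)\ge\gamma$, and $1$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
Let $a\in[0,1/4]$ and $\sigma\in(0,1]$. Every disclosure rule $Q$ and every horizon $T$ satisfy
\[
\Radv_T(Q)\le\frac{6\ln(eT)}\sigma\,\Phi_Q(T).
\]
\end{theorem}
\begin{proof}
We show that the regret is at most $6\sigma^{-1}\ln(eT)(\e T+\sqrt{\alpha T})$. If $\gamma=\sqrt{\alpha/(\sigma T)}\ge1$, this exceeds the trivial bound $2T$. So assume $\gamma<1$, and note that $\eta\le\gamma$. Let $\E_t$ denote expectation given the past, and let $u_t(x)=\E_t\util_t(x)$. Then
\[
\E_t\hat u_t(x)=\sum_{i:x\in A_i}\frac{w_i}{\tau(x)}\,\E_t\bigl[(V_t-x)\,K_{p_{A_i}}g_{A_i,x}(M_t)\bigr].
\]
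Since $|V_t-x|\le1$ and the conditional density of $M_t$ is at most $1/\sigma$, the definition of a probe gives
\[
|\E_t\hat u_t(x)-u_t(x)|\le\frac\e\sigma,\qquad\eta\,\E_t\hat u_t(x)^2\le\frac{\eta\alpha}{\sigma\tau(x)}=\frac\gamma{\tau(x)}.
\]
Let $\kappa_t(x)=\min\{1,\gamma/\tau(x)\}$, which is at least $\eta$. We claim that
\begin{equation}\label{e:y}
u_t(x)-\frac\e\sigma\le\E_ty_t(x)\le u_t(x)+\frac\e\sigma+2\kappa_t(x),\qquad\eta\,\E_ty_t(x)^2\le3\kappa_t(x).
\end{equation}
If $\tau(x)<\gamma$, then $y_t(x)=\kappa_t(x)=1$ and the claim is immediate. Otherwise, the first two inequalities follow from $z-\eta z^2/4\le\min\{z,1/\eta\}\le z$. The third follows from $y_t(x)^2\le2\hat u_t(x)^2+1/8$.

We always have $\eta y_t(x)\le5/4$, and $e^z\le1+z+z^2$ for $z\le5/4$. So the logarithm of the total weight grows in round $t$ by at most $\eta\langle q_t,y_t\rangle+\eta^2\langle q_t,y_t^2\rangle$. Summing over rounds, for every $x\in\cX$,
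\[
\sum_t\bigl(y_t(x)-\langle q_t,y_t\rangle\bigr)\le\frac{\ln T}\eta+\eta\sum_t\langle q_t,y_t^2\rangle.
\]
Take expectations, and use~\eqref{e:y} together with the bound $\langle q_t,\kappa_t\rangle\le\gamma\ln(e/\gamma)$ of Lemma~\ref{l:nested}:
\[
\E\sum_t\bigl(u_t(x)-\langle q_t,u_t\rangle\bigr)\le\frac{\ln T}\eta+\frac{2\e T}\sigma+5\gamma T\ln\frac e\gamma.
\]

Given the past, the point of $A$ nearest to $B_t$ has law $q_t$, and its expected distance from $B_t$ is at most $\e$. As $u_t$ is $(2/\sigma)$-Lipschitz, $\E_t\util_t(B_t)\ge\langle q_t,u_t\rangle-2\e/\sigma$. For the same reason, replacing $J$ by $\cX$ costs at most $1/\sigma$ in total. Finally, $1/\eta=\gamma T=\sqrt{\alpha T/\sigma}$ and $\gamma\ge T^{-1/2}$. The regret is thus at most
\[
\frac1\sigma\Bigl(4\e T+\bigl(5+\tfrac72\ln T\bigr)\sqrt{\alpha T}+1\Bigr)\le\frac{6\ln(eT)}\sigma\bigl(\e T+\sqrt{\alpha T}\bigr).
\]
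Taking the infimum over $\e$ and $\alpha$ concludes the proof.
\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} together give our main result.

\begin{theorem}\label{t:main}
Let $a\in(0,1/4]$ and $\sigma\le a^2/3$. Every disclosure rule $Q$ and every horizon $T$ satisfy
\[
\frac{a^2}{5000}\,\Phi_Q(T)\le\Riid_T(Q)\le\Radv_T(Q)\le\frac{6\ln(eT)}\sigma\,\Phi_Q(T).
\]
In particular, two rules that send the same signal to winners have the same minimax regret up to a factor $O(\ln(eT)/(a^2\sigma))$.
\end{theorem}

All the environments in the lower bound share the same law of $M_t$. So the theorem remains true if that law is announced to the learner in advance.

\section{Choosing a Disclosure Rule}\label{s:design}

We now compute the opacity of natural rules, optimize it under constraints, and determine which rates occur. Here $R_T(Q)$ stands for either $\Riid_T(Q)$ or $\Radv_T(Q)$, and $\widetilde\Theta$ hides powers of $\ln T$ and constants depending on $\sigma$ and $a$.

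Unless stated otherwise, we bound the opacity from above for $a=0$ and from below for $a=1/4$. The regret is monotone in $J$, so the results then hold for \emph{all} $a\in[0,1/4]$ and $\sigma\le1/48$, which we assume.

Our lower bounds use the functions $h_x=\I_{(x-\ell,x]}-\I_{(x,x+\ell]}$. The primitive $H_x$ is a tent of height $\ell$ centered at $x$.

\begin{lemma}[Tents]\label{l:tent}
Let $\ell\ge2\e$, and let $A\subset J\cap[\ell,1-\ell]$ be finite. For all weights $c_x\ge0$,
\[
4\,\alpha_Q(\e)\,\sup_b\sum_{x\in A}c_xI_{h_x}(b)\ge\ell^2\sum_{x\in A}c_x.
\]
\end{lemma}
\begin{proof}
For an $(\e,\alpha)$-probe of $A$, Lemma~\ref{l:dual} gives $\ell-(\alpha\int I_{h_x}dp)^{1/2}\le\e\le\ell/2$. Hence $4\alpha\int I_{h_x}dp\ge\ell^2$. Multiply by $c_x$ and sum.
\end{proof}

For $\ell\le1/4$, the \emph{standard tents} have centers $1/4+(2i-1)\ell$ for $1\le i\le\lfloor1/(4\ell)\rfloor$. There are between $1/(8\ell)$ and $1/(4\ell)$ of them. Their supports lie in $[1/4,3/4]$ and do not overlap, so $\sum_xH_x^2\le\ell^2$, and $I_{h_x}(b)=0$ for $b\le1/4$. Lemma~\ref{l:tent} gives
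\begin{equation}\label{e:std}
\alpha_Q(\e)\ge\frac\ell{32\,\Sigma_\ell}\quad\text{for }2\e\le\ell\le\frac14,\qquad\text{where }\Sigma_\ell=\sup_{b>1/4}\sum_xI_{h_x}(b).
\end{equation}
We also use a direct consequence of~\eqref{e:Phi}. If $\alpha_Q(\e)=\Omega(\min\{1/\e,\beta\})$ for all $\e\le1/8$, then $\Phi_Q(T)=\Omega(\min\{T^{2/3},\sqrt{\beta T}\})$.

\subsection{Rounded Feedback}

Let $C\subset[0,1]$ be a closed set of prices containing $0$, and suppose that the winner is told $\lfloor M_t\rfloor_C=\max(C\cap[0,M_t])$. Let $r(m)=m-\lfloor m\rfloor_C$ be the rounding error and $\chi=\int_Jr$. This single number determines the regret, however irregular $C$ is.

\begin{theorem}\label{t:round}
For $a>0$ and $\sigma\le a^2/3$, every rounding rule satisfies $R_T(Q)=\widetilde\Theta(\sqrt T+\chi^{1/3}T^{2/3})$. For rounding to multiples of $w\le1$, we have $R_T(Q)=\widetilde\Theta(\sqrt T+w^{1/3}T^{2/3})$ for all $a\in[0,1/4]$ and $\sigma\le1/48$.
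\end{theorem}
\begin{proof}
We show that $\chi/(20\e)\le\alpha_Q(\e)\le6+2\chi/\e$ for every $a\in[0,1/4]$. Both statements follow, since in the second case $\chi=\Theta(w)$ for all such $a$.

\emph{Upper bound.} Let $N$ be an $\e$-net of $A$, let $Z=\sum_{x\in N}r(x)$, and let $\bar x=\max A$. Choose $p$ on $A$ with $p(\bar x)\ge1/2$, and with $p(x)\ge r(x)/(2Z)$ for those $x\in N$ that have $r(x)>0$. For $x\in N$, let
\[
g_x(b,s)=\frac{\I\{b=\bar x,\ s<\lfloor x\rfloor_C\}}{p(\bar x)}+\frac{\I\{b=x,\ s=\lfloor x\rfloor_C\}}{p(x)},
\]
omitting the second term if $r(x)=0$. Then $K_pg_x=\I_{[0,x]}$ almost everywhere and $\|g_x\|_p^2\le2+2Z$. Each other point of $A$ uses the function of a net point within distance $\e$. For $x\in N\setminus\{\min N\}$, the intervals $[x-\e,x]$ are disjoint subsets of $J$, and $r\ge r(x)-\e$ on each. Hence $Z\le1+(|N|-1)\e+\chi/\e\le2+\chi/\e$.

\emph{Lower bound.} Let $\ell=2\e$. Call $x\in J$ good if $[x-\ell,x+\ell]$ lies in one component of $[0,1]\setminus C$. For a good $x$, we have $I_{h_x}(b)=0$ unless $|b-x|<\ell$. In that case $I_{h_x}(b)=H_x(b)^2/r(b)\le\ell^2/r(x)$, because $H_x(b)\le\ell$ and $H_x(b)/r(b)\le\ell/r(x)$. Let $A$ be the set of good points in a uniformly shifted lattice of spacing $2\ell$. Lemma~\ref{l:tent} with $c_x=r(x)$ gives $4\alpha_Q(\e)\ge\sum_{x\in A}r(x)$.

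In a component of length $z$, the points of $J$ that are not good have measure at most $2\ell$, and $r\le z$ there. The lengths sum to at most $1$, so the expectation of $\sum_{x\in A}r(x)$ is at least $(\chi-2\ell)/(2\ell)$. Thus $4\alpha_Q(\e)+1\ge\chi/(4\e)$, and we conclude using $\alpha_Q\ge1$.
\end{proof}

\subsection{Noisy Feedback}

Say that a rule has \emph{Fisher information at most $L$} if, for each $b$, the winner's signal has a density $k(s\mid m)$ that is absolutely continuous in $m\in[0,b]$ and satisfies $\int(\partial_mk)^2/k\,ds\le L$. Adding Gaussian noise of standard deviation $w$, or Laplace noise of scale $w$, gives $L=1/w^2$.

\begin{theorem}\label{t:noise}
For fixed $L<\infty$, every rule with Fisher information at most $L$ satisfies $R_T(Q)=\widetilde\Theta(T^{2/3})$.
\end{theorem}
\begin{proof}
The upper bound is~\eqref{e:range}. For the lower bound, fix $b>1/4$ and a standard tent. The function $G_x(m)=H_x(m)-mH_x(b)/b$ vanishes at $0$ and $b$, so integration by parts gives
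\[
\int_0^bh_xk\,dm=\frac{H_x(b)}b\int_0^bk\,dm-\int_0^bG_x\,\partial_mk\,dm.
\]
Square this, divide by $\int_0^bk\,dm$, apply Cauchy--Schwarz to the last term, and integrate over $s$:
\[
I_{h_x}(b)\le\frac{2H_x(b)^2}b+2L\int_0^bG_x^2\,dm.
\]
Since $\sum_xG_x^2\le4\ell^2$ on $[0,b]$, we get $\Sigma_\ell\le8(1+L)\ell^2$. By~\eqref{e:std} with $\ell=2\e$, we have $\alpha_Q(\e)\ge1/(512(1+L)\e)$ for $\e\le1/8$.
\end{proof}

\subsection{Private Feedback}

A rule is \emph{$\rho$-private} if $Q(\cdot\mid b,m)\le e^\rho Q(\cdot\mid b,m')$ for all $m,m'\le b$. This is local differential privacy for the competing bid, given the outcome. The Laplace mechanism of scale $1/\rho$ is $\rho$-private, but Theorem~\ref{t:noise} shows that it does not improve the rate. The following rule does. Only its last coordinate, a single bit, depends on $M_t$.

\begin{algorithm}[ht]
\caption*{\textsc{Dyadic Bit}}
\begin{algorithmic}[1]
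\State \textbf{input:} amplitudes $1/2\ge\theta_1\ge\theta_2\ge\dots>0$
\State Draw a level $j\ge1$ with probability $1/(j(j+1))$
\State Draw an independent uniform sign $\xi_D$ for each dyadic interval $D\subset[0,1]$ of length $2^{-j}$
\State Draw a sign $Y$ with mean $\theta_j\xi_D$, where $D$ is the interval containing $M_t$
\State Send $(j,\xi,Y)$ to the winner
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:bit}
\textsc{Dyadic Bit} is $3\theta_1$-private. It satisfies $\alpha_Q(2^{-n})\le2n^3/\theta_n^2$ for $n\ge1$, and $\alpha_Q(2^{-n-1})=\Omega(\min\{2^n,\theta_n^{-2}\})$ for $n\ge3$.
\end{lemma}
\begin{proof}
Likelihood ratios are at most $(1+\theta_1)/(1-\theta_1)\le e^{3\theta_1}$, which gives privacy.

For the upper bound, always bid $\max A$. Given $x\in A$, let $x'$ be the largest multiple of $2^{-n}$ in $[0,x]\setminus\{1\}$. Then $[0,x')$ is a disjoint union of dyadic intervals $D_j$, with at most one of each level $j\le n$. Let $g_x=j(j+1)\,\xi_{D_j}Y/\theta_j$ if the drawn level $j$ has such an interval, and $g_x=0$ otherwise. Given the level $j$ and the competing bid $m$, the mean of $\xi_{D_j}Y$ is $\theta_j\I\{m\in D_j\}$. So $K_pg_x=\I_{[0,x')}$ and $\|g_x\|_p^2\le\sum_{j\le n}j(j+1)/\theta_j^2\le2n^3/\theta_n^2$.

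For the lower bound, take the standard tents with $\ell=2^{-n}$. Their supports are dyadic intervals of level $n-1$. Relative to the law in which $Y$ is an independent uniform sign, the signal has likelihood $\psi(m)=1+Y\theta_j\xi_{D(m)}\in[1/2,3/2]$, where $D(m)$ is the level-$j$ interval containing $m$. For $b>1/4$, taking expectations under that law,
\[
I_{h_x}(b)=\E\Bigl[\Bigl(\int_0^bh_x\psi\Bigr)^2\Big/\int_0^b\psi\Bigr]\le8\,\E\Bigl[\Bigl(\int_0^bh_x\psi\Bigr)^2\Bigr].
\]
At most one tent has $|b-x|<\ell$, and for it $|\int_0^bh_x\psi|\le3\ell$. For the other tents, the integral vanishes if $j<n$ and is at most $2\ell\theta_n$ in absolute value if $j\ge n$. Thus $\Sigma_\ell\le72\ell^2+8\ell\theta_n^2$, and~\eqref{e:std} applies.
\end{proof}

\begin{theorem}\label{t:private}
For $\rho\in(0,1]$, the infimum of $R_T(Q)$ over all $\rho$-private rules is $\widetilde\Theta(\min\{T^{2/3},\sqrt T/\rho\})$. \textsc{Dyadic Bit} with all amplitudes equal to $\rho/3$ attains this rate.
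\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{l:bit} with $2^n$ of order $T$, and from~\eqref{e:range}. Under any $\rho$-private rule, the posterior density of $U_b$ given the signal, relative to the uniform law on $[0,b]$, is within $e^\rho-1\le2\rho$ of $1$. For $b>1/4$ this gives
\[
I_{h_x}(b)\le(H_x(b)+4\rho\ell)^2/b\le8H_x(b)^2+128\rho^2\ell^2.
\]
Hence $\Sigma_\ell\le8\ell^2+32\rho^2\ell$. By~\eqref{e:std} with $\ell=2\e$, we have $\alpha_Q(\e)\ge1/(512(\e+2\rho^2))$ for $\e\le1/8$.
\end{proof}

\subsection{Feedback Under an Information Budget}

A platform may instead limit what it reveals on average. The \emph{leakage} of a rule is the supremum over $b$ of $b$ times the mutual information between $U_b$ and $S\sim Q(\cdot\mid b,U_b)$. It counts the nats per auction that the winner's signal reveals about a uniform competing bid, beyond the outcome.

\begin{theorem}\label{t:leak}
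For $\iota\in(0,1]$, the infimum of $R_T(Q)$ over all rules with leakage at most $\iota$ is $\widetilde\Theta(\min\{T^{2/3},\sqrt T/\iota^{1/4}\})$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix $b>1/4$. Let $\nu$ be the law of $U_b$ and $\nu_S$ its posterior. The standard tents do not overlap, so Pinsker's inequality gives
\[
\sum_x\Bigl(\int h_x\,d\nu_S\Bigr)^2\le2\sum_x\frac{H_x(b)^2}{b^2}+2\Bigl(\int|d\nu_S-d\nu|\Bigr)^2\le\frac{2\ell^2}{b^2}+4\,\kl(\nu_S,\nu).
\]
Taking expectations and multiplying by $b$, we get $\Sigma_\ell\le8\ell^2+4\iota$. For $\e\le1/8$, choose $\ell=\max\{2\e,\sqrt\iota/4\}$. Then $\Sigma_\ell\le72\ell^2$, and~\eqref{e:std} yields $\alpha_Q(\e)=\Omega(\min\{1/\e,\iota^{-1/2}\})$.

\emph{Upper bound.} Divide $[0,1]$ into $T$ equal cells. With probability $\beta=\iota/\ln(eT)$, tell the winner which cell contains $M_t$. The leakage is at most $\beta\ln T\le\iota$. Given $A$, let $p$ put half of its mass on $\bar x=\max A$ and spread the other half uniformly over a $\sqrt\beta$-net. For $x\in A$, let $x'$ be a nearest net point and let $E$ be the interval between $x$ and $x'$. Set
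\[
g_x(b,s)=\frac{\I\{b=x'\}}{p(x')}+\operatorname{sign}(x-x')\,\frac{\I\{b=\bar x,\ s\text{ is a cell contained in }E\}}{\beta\,p(\bar x)}.
\]
The bias is at most $2/T$. The two terms have second moments at most $4/\sqrt\beta$ and $2|E|/\beta\le2/\sqrt\beta$. So $\alpha_Q(2/T)\le12/\sqrt\beta$, and we conclude with~\eqref{e:range}.
\end{proof}

In terms of the total budget $\iota T$, the first $T^{1/3}$ nats do not improve the rate. From there up to $T$ nats, the best regret is of order $T^{3/4}(\iota T)^{-1/4}$, up to logarithmic factors.

\subsection{The Attainable Rates}

Call $\varphi\colon[1,\infty)\to[1,\infty)$ \emph{admissible} if $\varphi(T)\le T^{2/3}$, the ratio $\varphi(T)/\sqrt T$ is nondecreasing, and the ratio $\varphi(T)/T$ is nonincreasing. Examples are $T^c$ for $c\in[1/2,2/3]$. There are also admissible functions whose exponent never converges.

\begin{theorem}\label{t:curves}
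For every admissible $\varphi$, there is a single one-bit rule $Q$ with $R_T(Q)=\widetilde\Theta(\varphi(T))$. Conversely, if $a>0$ and $\sigma\le a^2/3$, then every rule has $R_T(Q)=\widetilde\Theta(\varphi(T))$ for some admissible $\varphi$.
\end{theorem}
\begin{proof}
For the converse, take $\varphi(T)=\min\{\Phi_Q(T),T^{2/3}\}$. It is admissible by~\eqref{e:Phi}, and it is at least $\Phi_Q/3$ by~\eqref{e:range}.

Now let $\varphi$ be admissible. It is continuous, with $\varphi(1)=1$. So we can choose $1=T_0<T_1<\cdots$ with $\varphi(T_n)=2^{-n}T_n$, and $\sqrt T\le\varphi(T)\le T^{2/3}$ gives $4^n\le T_n\le8^n$. The numbers $\alpha_n=\varphi(T_n)^2/T_n=4^{-n}T_n$ are nondecreasing and lie in $[1,2^n]$. Let $Q$ be \textsc{Dyadic Bit} with $\theta_n=1/(2\sqrt{\alpha_n})$. Lemma~\ref{l:bit} and~\eqref{e:range} give
\[
\alpha_Q(2^{-n})\le8(n+1)^3\alpha_n\quad(n\ge0),\qquad\alpha_Q(2^{-n-1})=\Omega(\alpha_n)\quad(n\ge3).
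\]

Given $T$, take $n$ with $T_n\le T<T_{n+1}$, so that $n\le\log_4T$. By the two monotonicity conditions, $2^{-n}T\le2\varphi(T)$ and $\sqrt{\alpha_nT}\le\varphi(T)$. Hence $\Phi_Q(T)=\widetilde O(\varphi(T))$.

For the lower bound, fix $\e>0$. If $\e>1/16$, then $\e T\ge\varphi(T)/16$. Otherwise, take $n\ge3$ with $2^{-n-2}<\e\le2^{-n-1}$. If $T\ge T_n$, then $\e T\ge\varphi(T)/4$. If $T<T_n$, then $\alpha_nT\ge\varphi(T)^2$, and so $\sqrt{\alpha_Q(\e)T}=\Omega(\varphi(T))$ because $\alpha_Q$ is nonincreasing. Hence $\Phi_Q(T)=\Omega(\varphi(T))$.
\end{proof}

\section{Conclusion}

In smooth environments, the effect of transparency on learning to bid is captured by the opacity of the signal sent to winners. The form of that signal matters a great deal: two rules with the same privacy guarantee can lie at opposite ends of the range of rates.

Several questions remain. Our general bounds differ by a factor $\ln T$ and by constants depending on $a$ and $\sigma$. The algorithm is efficient only when probes can be computed efficiently, as they can for the rules of Section~\ref{s:design}. Without smoothness, we prove a gap for outcome-based rules but do not determine the rate of each rule. Finally, our rules act on one auction at a time, and reports that aggregate many auctions call for a different analysis.

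\appendix
\section{Appendix}

\subsection{Known Facts}\label{a:facts}

\paragraph{Distance to a convex set.} For a nonempty convex set $\mathcal C\subset L^1[0,1]$ and $y\in L^1[0,1]$, the Hahn--Banach theorem gives
\[
\inf_{z\in\mathcal C}\|y-z\|_1=\sup_{\|h\|_\infty\le1}\Bigl\{\int hy-\sup_{z\in\mathcal C}\int hz\Bigr\}.
\]

\paragraph{Divergences.} We have $\kl(P,P')\le\int(dP-dP')^2/dP'$. Pinsker's inequality bounds the total variation distance by $\sqrt{\kl(P,P')/2}$. Consider two i.i.d.\ environments, and let $\delta(b)$ be the KL divergence between the laws of the feedback of bid $b$. By the chain rule, the KL divergence between the two laws of the learner's seed and observations is $\E\sum_t\delta(B_t)$, with the expectation taken in the first environment.

\paragraph{Measurability.} The signal space is standard Borel, so $d\mu_b^h/d\mu_b^1$ has a version that is jointly measurable in the bid and the signal. In particular, $I_h$ is measurable.

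\subsection{Missing Details of the Proof of Theorem~\ref{t:gap}}\label{a:list}

\begin{proof}[Proof of Lemma~\ref{l:list}]
Let $\Psi(b)=\Pb[M\le b]+b$. This is an increasing function with values in $[0,2]$, and $|u(b)-u(b')|\le|\Psi(b)-\Psi(b')|$ by~\eqref{e:lip}. The algorithm keeps an active set, initially $\cY$, and runs phases with accuracies $\delta=1/2,1/4,\dots$ until time runs out.

To \emph{test} a bid is to post it $\lceil6\delta^{-2}\ln T\rceil$ times and record the empirical estimates of $u$ and $\Psi$. There are at most $T$ tests. By Hoeffding's inequality, all these estimates are $\delta$-accurate with probability at least $1-4/T^2$. We assume this from now on, since the complement contributes $O(1)$ to the regret.

A phase starts by testing the smallest and the largest active bid. Whenever two consecutive tested bids have active bids between them and estimates of $\Psi$ more than $4\delta$ apart, the algorithm tests the median of those active bids and recurses on both sides. The pairs split at a given depth span non-overlapping intervals, and $\Psi$ increases by more than $2\delta$ on each. So there are at most $1/\delta$ splits per depth, and the phase makes $O(\delta^{-1}\ln(2|\cY|))$ tests.

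Each untested active bid then takes the estimate of $u$ from the nearest tested bid on its left. Their values of $\Psi$ differ by at most $6\delta$, so all estimates of $u$ are $7\delta$-accurate. The algorithm discards the bids whose estimate is more than $14\delta$ below the largest one. The best bid of $\cY$ survives, and all survivors are within $28\delta$ of it.

Hence each round of the phase with accuracy $\delta$ has regret at most $56\delta$, and the whole phase has regret $O(\delta^{-2}\ln T\ln(2|\cY|))$. The phases with $\delta\ge T^{-1/3}$ contribute $O(T^{2/3}\ln T\ln(2|\cY|))$ in total, and the remaining rounds contribute at most $56T^{2/3}$.
\end{proof}

\end{document}
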